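# Noisy Multi-Point Feedback: Õ(√T) Regret against a Completely Adaptive Adversary Takes 2^Θ(d) Points per Round

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Online convex optimization is a repeated game. In round $t$ a player acts in a convex set $\mathcal K\subset\mathbb R^d$, and an adversary answers with a convex loss $\ell_t$. The player may be shown the whole loss (full information) or its value at one point (bandit feedback). Between these lies $k$-point feedback, where the player evaluates $\ell_t$ at $k$ points $y_{t,1},\dots,y_{t,k}$ and pays the average loss.

The two extremes differ most against a *completely adaptive* adversary, who chooses $\ell_t$ after seeing the points of round $t$. Agarwal et al. [2010] showed that, for smooth losses, $d+1$ points recover the $O(\sqrt T)$ regret of full information against this adversary. Kimpara [2020] took up the same comparison for dynamic regret. Both works divide differences of values by a vanishing step, so both rely on the values being exact. We ask how many points are needed when every value carries noise.

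**Definition 1.** The *$k$-point regret with path budget $P$* is

$$\mathrm{Reg}_T(P)=\frac1k\sum_{t=1}^T\sum_{i=1}^k\ell_t(y_{t,i})-\inf\Big\{\sum_{t=1}^T\ell_t(u_t):u_t\in\mathcal K,\ \sum_{t=2}^T\|u_t-u_{t-1}\|\le P\Big\}.$$

Static regret is the case $P=0$.

We show that noise raises the required number of points from $d+1$ to $2^{\Theta(d)}$. Fix $d$, $k$ and a positive level of Gaussian noise. For convex, 1-Lipschitz, 1-smooth losses on the unit ball, the minimax expected static regret grows with $T$ as follows, where $C$ is a universal constant.

| Points per round | Minimax regret | Result |
|---|---|---|
| $k\le d$ | $\Theta(T)$ | Proposition 1 |
| $d+1\le k\le e^{(d-1)/4}$ | $\Theta(T^{3/4})$ | Theorems 2 and 3 |
| $k\ge C^d$ | $\tilde\Theta(\sqrt T)$ | Theorem 1 |

The first row is elementary, and the middle range is nonempty for $d\ge11$. The lower bound in the last row holds already with full information [Abernethy et al., 2008].

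Our main result is the upper bound in the last row. A deterministic algorithm, using a number of points that does not depend on $T$, has regret at most $C^d\sqrt T\log^{5/2}T$. This holds on every convex body and for all bounded convex losses, without smoothness or Lipschitz continuity. In the middle range we also determine the dependence on $k$, $P$ and the noise level, up to a factor $O(d^{3/4})$ and the full-information term. Up to these, extra points there do no more than repeated measurements would.

Against weaker adversaries, one random point per round gives regret $O(T^{3/4})$ [Flaxman et al., 2005], or $\tilde O(T^{2/3})$ for smooth losses [Saha and Tewari, 2011]. The rate $\tilde O(\sqrt T)$ was reached by Bubeck and Eldan [2016], Hazan and Li [2016] and Bubeck et al. [2017]. The best bound we know is $\tilde O(d^{3/2}\sqrt T)$ [Bakhtiari et al., 2026]. All these results need the current query to be hidden from the adversary. Agarwal et al. [2011] use deterministic noisy queries, but for a single fixed loss. Hu et al. [2016] prove lower bounds for methods that see the loss only through a biased, noisy gradient oracle, whereas ours covers every use of the observed values. The algorithm closest to ours is that of Hazan and Li, from which we take the use of epochs and of lower envelopes built from finitely many values. We know of no earlier $\tilde O(\sqrt T)$ bound for general convex losses in the present model.

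## 2 Preliminaries

### 2.1 Problem Setting

The set $\mathcal K$ is a convex body. In round $t$ the player chooses its $k$ points in $\mathcal K$ simultaneously, with repetitions allowed. The adversary, knowing these points and the whole past, chooses $\ell_t$. The player then observes $\ell_t(y_{t,i})+\xi_{t,i}$ for each $i$. The horizon $T\ge2$ and the budget $P\in[0,T]$ are known.

Unmarked norms are Euclidean, and $\mathcal B$ is the unit ball. The letters $c,C$ denote positive universal constants that may change from line to line. Each result says which of the following assumptions it uses.

**Assumption 1.** Each $\ell_t$ is convex, and $\sup_{\mathcal K}\ell_t-\inf_{\mathcal K}\ell_t\le2$.

**Assumption 2.** Conditionally on everything up to and including the choice of $\ell_t$, we have $\mathbb E\,e^{a\xi_{t,i}}\le e^{a^2/2}$ for all real $a$.

The next two assumptions are special cases of the first two.

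**Assumption 3.** $\mathcal K=\mathcal B$, and each $\ell_t$ is convex and 1-Lipschitz with a 1-Lipschitz gradient.

**Assumption 4.** The $\xi_{t,i}$ are independent $N(0,\sigma^2)$ variables, drawn after $\ell_t$ is chosen, with known $\sigma\in(0,1]$.

### 2.2 Standard Facts

**(F1)** Convex hulls of $n\ge2$ points in $\mathbb R^d$ form a class of VC dimension at most $v=8d^2n\log_2n$ [Kupavskii, 2020]. Hence, for any probability measure, some $C(v/\varepsilon)\log(2v/\varepsilon)$ points of its support meet every such hull of measure at least $\varepsilon$ [Blumer et al., 1989].

**(F2)** If a convex body $S$ has centroid $0$, then $-S\subset dS$ [Schneider, 2014]. Every halfspace with $0$ on its boundary contains at least a $1/e$ fraction of the volume of $S$ [Grünbaum, 1960].

**(F3)** Let $u$ be uniform on the unit sphere, with $d\ge2$. For a convex body $Z$, Urysohn's inequality gives $\mathbb E\max_{g\in Z}\langle g,u\rangle\ge(\operatorname{vol}Z/\operatorname{vol}\mathcal B)^{1/d}$ [Schneider, 2014]. For 1-Lipschitz $f$, we have $\mathbb E\,e^{a(f(u)-\mathbb Ef(u))}\le e^{a^2/(2(d-1))}$ [Ledoux, 2001].

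**(F4)** For distinct $y_1,\dots,y_n\in\mathbb R^d$ there are numbers $a_1,\dots,a_n$ such that each cell
$$Z_i=\{g\in\mathcal B:\ a_i+\langle g,y_j-y_i\rangle\le a_j\text{ for all }j\}$$
has volume $\operatorname{vol}(\mathcal B)/n$ [Aurenhammer et al., 1998].

**(F5)** Run projected online gradient descent (OGD) with step $\eta$ on vectors $g_t$, starting at the center of a ball of radius at most 1. For every sequence $u_t$ in that ball of path length at most $P$ [Zinkevich, 2003],
$$\sum_t\langle g_t,x_t-u_t\rangle\le \frac{2(1+P)}\eta+\frac\eta2\sum_t\|g_t\|^2 .$$

## 3 Square-root regret with k queries per round

**Algorithm 1** Hedging on a stencil

> **Input:** a finite set $\mathcal U\subset\mathcal K$ and parameters $\tau,h,\eta,M$. The constants $k_0,\Lambda$ are those of Lemma 3.
>
> Set $r=0\in\mathbb R^{\mathcal U}$. While rounds remain, play one *epoch*:
>
> 1. Obtain $(\lambda,s)$ from $r$ by Lemma 4, and $(Y,\pi,R)$ from $(\lambda,s)$ by Lemma 3. Set $D=0\in\mathbb R^Y$.
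> 2. While $\|D\|<h$ and rounds remain:
>    - Set $\pi_t=\pi-\eta D$.
>    - Use the first $|Y|$ queries on the points of $Y$. Put all the others at $x_t=\sum_{y\in Y}\frac{k\pi_{t,y}-1}{k-|Y|}\,y$.
>    - Let $o_t$ be the vector of values observed on $Y$, with their mean subtracted. Add $o_t$ to $D$.
> 3. For each $u\in\mathcal U$, add $\varphi_u=\big(R_u(D)+\Lambda\tau s_u-h/(2k_0)\big)/M$ to $r_u$.

In this section we prove that $C^d$ points suffice. The number $Mr_u$ records an upper bound on the regret against $u$. We control $r$ through a potential whose derivative is a probability vector $\lambda$.

During an epoch the *stencil* $Y$ is fixed, so the player measures one convex function, the sum of the epoch's losses. The stencil is chosen so that the regret bounds implied by exact measurements have nonpositive average under $\lambda$. Meanwhile the moving point $x_t$ leans toward the better points of $Y$ and earns $h/(2k_0)$ per completed epoch. This pays for the noise and for the second-order change in the potential, so we never need to count epochs.

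We need four lemmas. The first three construct the stencil, and the fourth describes the potential. Lemma 1 is a form of the Danzer–Rogers piercing problem, for which $\varepsilon$-nets are a standard tool [Solomon and Weiss, 2016]. We need a constant that is only singly exponential in $d$.

**Lemma 1.** For every convex body $S$ and $\varepsilon\in(0,1)$, some set of at most $C^d\varepsilon^{-1}\log(2/\varepsilon)$ points of $S$ meets every convex subset of $S$ of volume at least $\varepsilon\operatorname{vol}S$.

*Proof.* Such a subset contains a convex body $Z$ of at least half its volume. The function $x\mapsto\operatorname{vol}(Z\cap(x-Z))$ is supported on $2Z$ and has integral $(\operatorname{vol}Z)^2$. So $Z$ contains a translate of a symmetric convex body $W$ with $\operatorname{vol}W\ge2^{-d}\operatorname{vol}Z$.

A maximal $\frac12$-separated subset of $W$, in the norm of $W$, has at most $5^d$ points. Its hull $W'$ satisfies $W\subset W'+\frac12W$, and comparing support functions gives $\frac12W\subset W'$. Thus the original subset contains a hull of $5^d$ points with volume at least $\frac12 4^{-d}\varepsilon\operatorname{vol}S$. Apply (F1) to the uniform measure on $S$. □

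Write $\|x\|_S=\inf\{a>0:x\in aS\}$, which need not be symmetric in $x$. The next lemma attaches a convex body to an arbitrary finite distribution. It is a homogeneous analogue of the convex-order property of log-concave projections [Dümbgen et al., 2011].

**Lemma 2.** Let $\lambda$ be a positive probability vector on a finite set $\mathcal U$ that spans $\mathbb R^d$, with $\sum_u\lambda_uu=0$. There is a convex body $S$ with centroid $0$ and $4^{-d-1}S\subset\operatorname{conv}\mathcal U$ that has the following properties. The weights $\nu_u=\lambda_u\|u\|_S$ sum to 1. With $\theta_u=u/\|u\|_S$ for $u\neq0$ and $V$ uniform on $S$,

$$\mathbb EF(V)\le\sum_{u\ne0}\nu_uF(\theta_u)\quad\text{for every convex Lipschitz }F:S\to\mathbb R,\tag{1}$$

$$\nu\{u\neq0:w(\theta_u)\ge\tfrac12\}\ge\tfrac12\,4^{-d}\quad\text{for every linear }w\text{ with }\max_Sw=1.\tag{2}$$

*Proof.* For positive numbers $(a_u)_{u\ne0}$ with $\sum\lambda_ua_u=1$, let $S_a=\operatorname{conv}\{u/a_u\}$. Each $S_a$ contains the hull of the points $\lambda_uu$, which is a fixed neighborhood of $0$. So its volume tends to infinity if some $a_u\to0$, and some $S=S_a$ has least volume.

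Any convex body $S'$ with $0$ in its interior and $\sum\lambda_u\|u\|_{S'}=1$ contains one of the $S_a$. By scaling, every convex body $S'$ with $0$ in its interior therefore satisfies

$$(\operatorname{vol}S')^{1/d}\sum_u\lambda_u\|u\|_{S'}\ge(\operatorname{vol}S)^{1/d}.\tag{3}$$

Taking $S'=S$ and using $\|u\|_S\le a_u$ gives $\sum\nu_u=1$.

Let $\Theta=V/\|V\|_S$, which is independent of $\|V\|_S$. Let $\psi$ be convex and positively homogeneous on $\mathbb R^d$. For small $\varepsilon>0$, the function $\|\cdot\|_S+\varepsilon\psi$ is the gauge of a body of volume $\operatorname{vol}(S)\,\mathbb E(1+\varepsilon\psi(\Theta))^{-d}$. Differentiating (3) at $\varepsilon=0$ gives
$$\mathbb E\psi(\Theta)\le\sum_u\lambda_u\psi(u).$$
Linear choices of $\psi$ give $\mathbb E\Theta=0$, and hence $\mathbb EV=0$.

A convex Lipschitz $F$ on $S$ is the supremum of a bounded family of affine functions $\langle g,x\rangle+a$. Choose $b$ with $a+b\ge0$ for all of them, and put
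$$\psi(x)=\sup\{\langle g,x\rangle+(a+b)\|x\|_S\}.$$
This function is convex and positively homogeneous, and it equals $F+b$ on $\partial S$. Hence $\mathbb EF(\Theta)\le\sum\nu_uF(\theta_u)$. Convexity along rays, together with $F(0)\le\mathbb EF(\Theta)$, gives $\mathbb EF(V)\le\mathbb EF(\Theta)$. This proves (1).

For (2), choose $x\in S$ with $w(x)=1$. The subset $\frac34x+\frac14S$ has relative volume $4^{-d}$, and $w$ has mean $\frac34$ on it. So $\mathbb E(w(V)-\frac12)_+\ge4^{-d-1}$. Apply (1) to $(w-\frac12)_+$, which is at most $\frac12$ on $S$.

Finally, (2) gives $\max_{\mathcal U}w\ge\sum\nu_uw(\theta_u)_+\ge4^{-d-1}$ for every such $w$. This is the claimed inclusion. □

We identify a function on $\mathcal K$ with its restriction to $Y$ where appropriate.

**Lemma 3.** There are numbers $4\le k_0,\Lambda\le C^d$, depending only on $d$, with the following property. Let $\lambda$ be a positive probability vector on a finite set $\mathcal U\subset\mathcal K$ that affinely spans $\mathbb R^d$. Suppose the numbers $s_u$ satisfy

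$$|a(u)|\le4s_u\sum_{u'}\lambda_{u'}|a(u')|\quad\text{for all }u\in\mathcal U\text{ and all affine functions }a.\tag{4}$$

Then there are a set $Y\subset\mathcal K$ with $|Y|<k_0$, a probability vector $\pi$ on $Y$ with entries at least $2/k_0$, and maps $R_u:\mathbb R^Y\to\mathbb R$ such that:

- (a) $R_u(F)\ge\langle\pi,F\rangle-F(u)$ for every convex $F:\mathcal K\to\mathbb R$.
- (b) $R_u(0)=0$, the map $R_u$ is unchanged by adding a constant to its argument, and it is $\Lambda s_u$-Lipschitz in $\|\cdot\|_\infty$.
- (c) $\sum_u\lambda_uR_u(F)\le0$ for every convex $F:\mathcal K\to\mathbb R$.

*Proof.* Translate so that $\sum\lambda_uu=0$. Put $\delta=2^{-12}$, and let the integer $n_0\le C^d$ be the size bound of Lemma 1 for $\varepsilon=\delta^d/6$. Set
$$A=4^{d+1}(2n_0+1),\qquad k_0=2(8d+1)(n_0+1),\qquad\Lambda=192A.$$
Let $S$ be the body of Lemma 2, shrunk by the factor $A$. Then $S\subset\mathcal K$ and $\nu_u=\lambda_u\|u\|_S/A$. Inequalities (1) and (2) still hold, with $\theta_u$ and $V$ defined from the new $S$. Let $Y_0\subset S$ be the set from Lemma 1.

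*Step 1: the stencil.* Start with $J=\{u:\|u\|_S\ge1\}$, whose complement has $\nu$-mass at most $1/A$. For $u\in J$ let $Y_u=Y_0\cap(\theta_u/2+\delta S)$. Whenever some $y\in Y_0$ has
$$0<\nu\{u\in J:y\in Y_u\}<2/A,$$
remove these $u$ from $J$. Each $y$ causes at most one removal, so at the end
$$\nu(\mathcal U\setminus J)\le(2n_0+1)/A=4^{-d-1}.\tag{5}$$
Define
$$Y=\{0\}\cup(Y_0\cap\tfrac14S)\cup\bigcup_{u\in J}Y_u .$$
For $G\in\mathbb R^Y$ and $z\in\operatorname{conv}Y$, let $\widehat G(z)$ be the least value of $\langle p,G\rangle$ over probability vectors $p$ on $Y$ with barycenter $z$. The function $\widehat G$ is convex, and $\widehat F\ge F$ when $F$ is convex.

*Step 2: a selection principle.* Suppose $x+\delta S\subset S$. Let $H:S\to[0,\infty)$ be bounded and convex, and let $O$ be an open halfspace with $0$ on its boundary. We claim that

$$\text{some }v\in S\cap O\text{ satisfies }x+\delta v\in Y_0\text{ and }H(v)\le6\,\mathbb EH(V).\tag{6}$$

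Indeed, by Markov's inequality and (F2), the convex set $\{v\in S\cap O:H(v)\le6\,\mathbb EH(V)\}$ has relative volume at least $1/e-1/6>1/6$. So its image under $v\mapsto x+\delta v$ meets $Y_0$.

Now let $F\ge0$ be convex on $\mathcal K$ and let $z\in\frac18S$. Apply (6) with $x=z$, with $H=F(z+\delta\,\cdot)$ and with every $O$. By separation, $z$ lies in the hull of those points of $Y_0\cap\frac14S$ at which $F\le6\,\mathbb EF(z+\delta V)$. Therefore $\frac18S\subset\operatorname{conv}Y$, and

$$\widehat F(z)\le\min\Big\{\max_{S/4}F,\ 6\,\mathbb EF(z+\delta V)\Big\}\qquad(z\in\tfrac18S).\tag{7}$$

Let $\bar y$ be the average of $Y$. By (F2), $-\bar y/(8d)\in\frac18S$, so this point is the barycenter of a probability vector on $Y$. Mix that vector with the uniform vector in proportions $8d:1$ to get $\pi$. Then $\pi$ has barycenter $0$ and entries at least $2/k_0$.

*Step 3: the maps $R_u$.* Define
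$$\underline G(u)=\sup\{\beta G(y)-(\beta-1)\widehat G(z)\},\qquad R_u(G)=\langle\pi,G\rangle-\underline G(u).$$
The supremum is over $y\in Y$, $z\in\operatorname{conv}Y$ and $1\le\beta\le8(1+\|u\|_S)$ with $u=\beta y-(\beta-1)z$.

Such triples exist. Put $\rho_u=\|u\|_S$ for $u\in J$ and $\rho_u=4(1+\|u\|_S)$ otherwise, so that $\rho_u\ge1$. Let $c_u=u/(2\rho_u)$. Every point $y=c_u+\delta v$ of $Y_0$ with $v\in S$ belongs to $Y$, and (6) provides at least one. Each such point gives an admissible triple with

$$\beta=2\rho_u,\qquad z=\frac{\rho_u}{2\rho_u-1}\,2\delta v.\tag{8}$$

In any admissible triple $y$ is a convex combination of $u$ and $z$. So $\underline F(u)\le F(u)$ for convex $F$, which is (a).

By its definition, $R_u$ vanishes at $0$, ignores constants and is $16(1+\|u\|_S)$-Lipschitz. Taking $a\equiv1$ in (4) gives $1\le4s_u$. Choose a linear $w\le\|\cdot\|_S$ with $w(u)=\|u\|_S$. Since $\lambda$ has mean zero,
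$$\sum_{u'}\lambda_{u'}|w(u')|=2\sum_{u'}\lambda_{u'}w(u')_+\le2A .$$
So (4) gives $\|u\|_S\le8As_u$, and (b) follows.

*Step 4: proof of (c).* Adding an affine function $a$ to $F$ adds $a(u)$ to $\underline F(u)$. As $\lambda$ and $\pi$ both have barycenter $0$, this does not change $\sum\lambda_uR_u(F)$. We may therefore assume $F\ge0=F(0)$. It suffices to show
$$\sum_u\lambda_u\underline F(u)\ge\max_YF.\tag{9}$$

Put $\Gamma=\sum_{u\in J}\nu_uF(\theta_u/2)$ and $m=\max_{S/4}F$. Suppose $m>0$. Take a subgradient of $F$ at a point of $\frac14S$ where $F=m$, and rescale it to a linear $w$ with $\max_Sw=1$. Then $F\ge m$ wherever $w\ge\frac14$. So (2) and (5) give
$$m\le4^{d+1}\Gamma,$$
which also holds when $m=0$. By (1) and (5),
$$\mathbb EF(V/4)\le\Gamma+4^{-d-1}m\le2\Gamma.$$
With $V'$ an independent copy of $V$, inequality (7) and convexity now give

$$6\,\mathbb E\widehat F(2\delta V)\le36\,\mathbb EF(2\delta V+\delta V')\le36\,\mathbb EF(3\delta V)\le432\,\delta\,\mathbb EF(V/4)\le\Gamma/4.$$

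Since $\widehat F$ is convex and $\widehat F(0)=0$, each triple in (8) yields
$$\underline F(u)\ge\rho_u\big(2F(y)-\widehat F(2\delta v)\big).\tag{10}$$
Apply (6) with $x=c_u$ and $H=\widehat F(2\delta\,\cdot)$. Use a subgradient at $c_u$ to choose $O$ so that $F(c_u+\delta v)\ge F(c_u)$ for $v\in S\cap O$. This gives
$$\underline F(u)\ge\rho_u\big(2F(c_u)-\Gamma/4\big)\qquad(u\in\mathcal U).\tag{11}$$

We have $\sum_{u\in J}\lambda_u\rho_uF(c_u)=A\Gamma$. By (5), we also have $\sum_u\lambda_u\rho_u\le A+4+4^{-d}A\le2A$. So (11) gives $\sum\lambda_u\underline F(u)\ge\frac32A\Gamma\ge m$. This proves (9) when $\max_YF\le m$.

Otherwise let $y^*$ maximize $F$ on $Y$. It lies outside $\frac14S$, so by Step 1 the set $J^*=\{u\in J:y^*\in Y_u\}$ has $\nu(J^*)\ge2/A$. For $u\in J^*$, (7) and (10) give
$$\underline F(u)\ge\rho_u(2F(y^*)-m)\ge\rho_uF(y^*).$$
Average this with (11) on $J^*$, and use (11) and $F\geq0$ elsewhere. For every $u$ we get
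$$\underline F(u)\ge\rho_u\big(F(c_u)-\Gamma/4+\tfrac12F(y^*)\mathbf 1\{u\in J^*\}\big).$$
Summing against $\lambda$ gives at least $A\Gamma-A\Gamma/2+F(y^*)$. This proves (9). □

We turn to the potential. Let $\mathcal U$ consist of $d+1$ affinely independent points of $\mathcal K$ together with the set from Lemma 1 for $\mathcal K$ and $\varepsilon=T^{-d}$. Put
$$q=\lceil\log_2(2|\mathcal U|)\rceil,\qquad\text{so that } 2\le q\le Cd\log T.$$
Let $\tilde u\in\mathbb R^{d+1}$ be the barycentric coordinates of $u$ with respect to a largest simplex with vertices in $\mathcal U$. By maximality they lie in $[-1,1]$. For $r\in\mathbb R^{\mathcal U}$ define

$$\Psi(r)=\inf\Big\{b+\frac1q\sum_{u\in\mathcal U}\Big(\frac{\|Q\tilde u\|}{b-r_u}\Big)^q-\log|\det Q|\ :\ b>\max_ur_u,\ Q\text{ invertible}\Big\}.$$

This combines a barrier in the style of Batson et al. [2012] with the determinant normalization of Lewis [1978].

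**Lemma 4.** For every $r$ there are a positive probability vector $\lambda$ and positive numbers $s_u$ that satisfy (4) and $\sum\lambda_us_u\le d+1$, with the following property. If $\kappa\le1/(4q)$ and $|\varphi_u|\le\kappa s_u$ for all $u$, then

$$\Psi(r+\varphi)\le\Psi(r)+\langle\lambda,\varphi\rangle+2q(d+1)\kappa^2.\tag{12}$$

Moreover, if $\Psi(r)\le\Psi(0)$ and $\min_ur_u\ge-2T$, then $\max_ur_u\le Cd\log(dT)$.

*Proof.* Write $s_u=\|Q\tilde u\|$ and $z_u=s_u/(b-r_u)$. At the vertices of the simplex, the vectors $Q\tilde u$ are the columns of $Q$. By Hadamard's inequality, the objective is therefore at least

$$b-(d+1)\log(b-\min r)+\sum_{\text{vertices}}\Big(\frac{z_u^q}q-\log z_u\Big)+\sum_{\text{others}}\frac{z_u^q}q,\tag{13}$$

and every summand is nonnegative. So on a sublevel set, $b$, all $z_u$ and $Q$ are bounded. The objective is also at least $\max r-\log|\det Q|$. Hence $|\det Q|$, all $s_u$ and all $b-r_u$ are bounded away from zero there, and the infimum is attained.

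Fix a minimizer, and put $e_u=Q\tilde u/s_u$ and $\lambda_u=z_u^q/(b-r_u)$. Stationarity in $b$ and in $Q$ gives
$$\sum_u\lambda_u=1,\qquad\sum_uz_u^q\,e_ue_u^\top=I_{d+1}.$$
Thus $z_u\le1$ and $\sum z_u^q=d+1$. Since $\lambda_us_u=z_u^{q+1}$, we get $\sum\lambda_us_u\le d+1$.

Up to scale, a nonzero affine function has the form $a(u)=\langle w,Q\tilde u\rangle$ with $\|w\|=1$. Then $|a(u)|\le s_u$, while
$$\sum_u\lambda_u|a(u)|\ge\frac12\sum_{z_u\ge1/2}z_u^q\langle w,e_u\rangle^2\ge\frac12\big(1-|\mathcal U|2^{-q}\big)\ge\frac14 .$$
This proves (4).

For (12), keep the same $b$ and $Q$. The term $z_u^q$ is multiplied by $(1-x)^{-q}$, where $x=\varphi_u/(b-r_u)$ satisfies $|x|\le\kappa$. Taylor's theorem gives $(1-x)^{-q}\le1+qx+2q^2x^2$ for $|x|\le1/(4q)$. Summing over $u$ proves (12).

Finally, the choice $Q=I$ and $b=2\sqrt{d+1}$ shows that $\Psi(0)\le2\sqrt{d+1}+1$. Under the last hypothesis, (13) gives
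$$b-(d+1)\log(b+2T)\le2\sqrt{d+1}+1.$$
Hence $\max r<b\le Cd\log(dT)$. □

**Theorem 1.** Let $\mathcal K$ be any convex body, let Assumptions 1 and 2 hold, and let $k\ge k_0$, where $k_0\le C^d$ is the constant of Lemma 3. Run Algorithm 1 with the set $\mathcal U$ above and
$$\tau=\sqrt{2T\log(2k_0T^3)},\quad h=8(d+1)k_0\Lambda\tau,\quad\eta=\frac1{k_0h},\quad M=128\,q(d+1)k_0\Lambda^2h .$$
Then, against every completely adaptive adversary,
$$\mathbb E\,\mathrm{Reg}_T(0)\le C^d\sqrt T\log^{5/2}T .$$

*Proof.* Before each round, the entries of $D$ sum to zero and $\eta\|D\|<1/k_0$. So $\pi_t$ is a probability vector with entries at least $1/k_0\ge1/k$. Hence $x_t\in\operatorname{conv}Y$, and by convexity the player pays at most $\langle\pi_t,\ell_t\rangle$.

Consider an epoch with total loss $F=\sum\ell_t$ and final vector $D$. Write $\xi_t$ for the noise on $Y$. Expanding $\|D\|^2$ gives
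$$\sum_t\langle\pi_t,\ell_t\rangle=\langle\pi,F\rangle-\frac\eta2\|D\|^2+\sum_t\Big(\frac\eta2\|o_t\|^2-\langle\pi_t-\pi,\xi_t\rangle\Big).\tag{14}$$
Let $X$ be the last sum taken over all $T$ rounds. We have $\mathbb E\|o_t\|^2\le2k_0$. The inner products are martingale differences of variance at most 1. So $\mathbb E|X|\le T/h+\sqrt T\le2\sqrt T$.

Let $\mathcal E$ be the event that $|\sum_{t\in I}\xi_{t,i}|\le\tau$ for every interval $I$ and every $i\le k_0$. By Assumption 2 and a union bound, $\mathcal E$ fails with probability at most $1/T$. The regret never exceeds $2T$, so this failure contributes at most 2 to its expectation. Assume $\mathcal E$ from now on.

In every epoch, $D$ differs from $F$ by a constant vector plus a vector with entries bounded by $\tau$. By Lemma 3(b),
$$|R_u(D)-R_u(F)|\le\Lambda\tau s_u.\tag{15}$$
Also $\|D\|\le h+\sqrt{k_0}(1+\tau)\le2h$. Together with $s_u\ge\frac14$, this gives
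$$|\varphi_u|\le\kappa s_u,\qquad\text{where }\kappa=4\Lambda h/M\le1/(4q).$$
By (15) and Lemma 3(c),
$$\langle\lambda,\varphi\rangle\le\frac1M\Big(2\Lambda\tau(d+1)-\frac h{2k_0}\Big)=-\frac h{4k_0M}=-2q(d+1)\kappa^2 .$$
So by (12), $\Psi(r)$ never increases. This includes the update after the last epoch, even if that epoch is unfinished.

By (15) and Lemma 3(a),
$$M\varphi_u\ge\langle\pi,F\rangle-F(u)-\frac h{2k_0}.\tag{16}$$
In particular, $\varphi_u$ is at least $-2$ times the length of the epoch. The final $r$ therefore has $\min r\ge-2T$, and Lemma 4 gives $\max r\le Cd\log(dT)$.

Every epoch except possibly the last has $\frac\eta2\|D\|^2\ge h/(2k_0)$. Summing (14) and (16) over the epochs, the regret against any $u\in\mathcal U$ is at most
$$Mr_u+h+X\le CMd\log(dT)+X .$$

For each $x\in\mathcal K$, the set $\mathcal U$ meets $(1-1/T)x+\mathcal K/T$. At such a point every loss is at most $\ell_t(x)+2/T$. So passing from $\mathcal U$ to $\mathcal K$ costs at most 2. Since $M\le C^d\sqrt T\log^{3/2}T$, the theorem follows. □

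**Corollary 1.** If the losses are also 1-Lipschitz, then Algorithm 1 with restarts has
$$\mathbb E\,\mathrm{Reg}_T(P)\le C^d\big(\sqrt T+T^{2/3}P^{1/3}\big)\log^{5/2}T.$$

*Proof.* Restart every $n=\min\{T,\lceil(T/P)^{2/3}\rceil\}$ rounds. Freezing the comparator within each block costs at most $nP$ in total. Apply Theorem 1 to each block, or the trivial bound 2 to a block of one round. □

## 4 From d+1 to exponentially many points

In this section we show that finite differences attain the optimal exponent until $k$ is exponential in $d$. The algorithm is that of Agarwal et al. [2010] and Kimpara [2020], with a longer step and repeated measurements.

**Algorithm 2** Gradient descent with averaged differences

> **Input:** $\eta>0$ and $\delta\in(0,1)$. Set $x_1=0$ and $m=\lfloor k/(d+1)\rfloor$. In round $t$:
>
> 1. Query each of $x_t,x_t+\delta e_1,\dots,x_t+\delta e_d$ exactly $m$ times, where the $e_i$ are the standard basis vectors. Put any spare queries at $x_t$.
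> 2. Let $\bar\ell_0,\dots,\bar\ell_d$ be the $d+1$ averages, and set $\tilde g_t=\delta^{-1}\sum_{i=1}^d(\bar\ell_i-\bar\ell_0)e_i$.
> 3. Set $x_{t+1}=\operatorname{proj}_{(1-\delta)\mathcal B}(x_t-\eta\tilde g_t)$.

The upper and lower bounds are both expressed through
$$\Delta=\sigma^{1/2}k^{-1/4}\,T^{3/4}(1+P)^{1/4}.$$

**Theorem 2.** Let Assumptions 3 and 4 hold, and let $k\ge d+1$. With suitable $\eta$ and $\delta$, Algorithm 2 satisfies, against every completely adaptive adversary,
$$\mathbb E\,\mathrm{Reg}_T(P)\le C\big(\sqrt{T(1+P)}+d^{3/4}\Delta\big).$$

*Proof.* If $d^{3/4}\Delta\ge T$, the trivial bound $2T$ suffices. Otherwise take $\delta=d^{1/4}\Delta/T<d^{-1/2}$.

Write $\tilde g_t=g_t+\zeta_t$, where $g_t$ is the estimate without noise. Smoothness gives $\|g_t-\nabla\ell_t(x_t)\|\le\sqrt d\,\delta/2$, and hence $\|g_t\|\le2$. The vector $\zeta_t$ is conditionally centered, with
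$$\mathbb E\|\zeta_t\|^2=v^2:=\frac{2d\sigma^2}{m\delta^2}\le \frac{Cd^2\sigma^2}{k\delta^2}.$$

Replacing the queries by $x_t$ and the comparators by $u_t'=(1-\delta)u_t$ costs at most $2\delta T$. So the regret against $(u_t)$ is at most
$$\sum_t\langle\tilde g_t,x_t-u_t'\rangle+\sum_t\langle-\zeta_t,x_t-u_t'\rangle+3\sqrt d\,\delta T .$$

The comparators may depend on the noise. Following Nemirovski et al. [2009], let $x_t'$ be the iterates of OGD on the vectors $-\zeta_t$, with the same step and domain. Replacing $x_t$ by $x_t'$ in the second sum changes it by a mean-zero term that does not involve the comparators. Two applications of (F5) now give
$$\mathbb E\,\mathrm{Reg}_T(P)\le\frac{4(1+P)}\eta+\eta T(2+v^2)+3\sqrt d\,\delta T .$$
Optimizing $\eta$ and substituting $\delta$ proves the claim. □

For the lower bound, the adversary places a kink at every query. The next lemma shows that it can make all these kinks wide enough to hide a direction of descent.

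**Lemma 5.** Let $d\ge2$, $k\le e^{(d-1)/4}$ and $y_1,\dots,y_k\in\mathcal B$. There are convex 2-Lipschitz functions $f_u$ on $\mathbb R^d$, indexed by unit vectors $u$, whose values at $y_1,\dots,y_k$ do not depend on $u$, and which satisfy
$$\frac1k\sum_{i=1}^kf_u(y_i)-f_u(u)\ge\gamma(u).$$
Here $|\gamma|\le2$, and $\mathbb E\gamma(u)\ge0.07$ when $u$ is uniform on the sphere.

*Proof.* Apply (F4) to the $n\le k$ distinct points in the list. Let $g_i(u)$ minimize $\langle g,u\rangle$ over $Z_i$. Let $\bar y$ and $\bar a$ be the averages of the $y_i$ and the $a_i$, counted with multiplicity. Choose a unit vector $w$ with $\langle w,\bar y\rangle=\|\bar y\|$, and define
$$f_u(x)=\max_i\{a_i+\langle g_i(u),x-y_i\rangle\}+\langle w,x\rangle .$$

By the definition of the cells, $f_u(y_j)=a_j+\langle w,y_j\rangle$ for every $j$. These values do not depend on $u$, and their average is $\bar a+\|\bar y\|$.

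Averaging the inequalities that define $Z_i$ gives $a_i+\langle g_i(u),\bar y-y_i\rangle\le\bar a$. Therefore
$$f_u(u)\le\bar a+\|\bar y\|+\max_i\langle g_i(u),u\rangle+\langle w,u\rangle .$$
So we may take $\gamma(u)=-\max_i\langle g_i(u),u\rangle-\langle w,u\rangle$.

Each function $u\mapsto\langle g_i(u),u\rangle=\min_{g\in Z_i}\langle g,u\rangle$ is 1-Lipschitz. By (F3) its mean is at most $-n^{-1/d}$. The exponential bound in (F3), applied to the maximum of these $n$ functions, gives
$$\mathbb E\gamma(u)\ge n^{-1/d}-\sqrt{\frac{2\log n}{d-1}}\ge e^{-1/4}-2^{-1/2}>0.07 .$$
□

**Theorem 3.** Let $d\ge2$ and $k\le e^{(d-1)/4}$, and let Assumption 4 hold. For every player, possibly randomized, there is a completely adaptive adversary satisfying Assumption 3 such that
$$\mathbb E\,\mathrm{Reg}_T(P)\ge c\,\Delta .$$

*Proof.* First let $P=0$, and put $\varepsilon=10^{-2}\sigma^{1/2}(kT)^{-1/4}\le0.01$. The adversary draws one uniform unit vector $u$. In round $t$ it applies Lemma 5 to the queries, obtaining $f_{t,u}$ and $\gamma_t$. It plays the Moreau envelope
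$$\ell_t(x)=\min_{z\in\mathbb R^d}\big\{\varepsilon f_{t,u}(z)+\tfrac12\|x-z\|^2\big\}.$$
This loss is convex and $2\varepsilon$-Lipschitz, and its gradient is 1-Lipschitz. It satisfies $\varepsilon f_{t,u}-2\varepsilon^2\le\ell_t\le\varepsilon f_{t,u}$. So the regret against $u$ is at least
$$\varepsilon\sum_t\gamma_t(u)-2\varepsilon^2T.$$

Compare this with a reference experiment in which the player observes $\varepsilon f_{t,u}(y_{t,i})+\xi_{t,i}$. There all observations and queries are independent of $u$, so $\sum_t\gamma_t(u)$ has expectation at least $0.07\,T$.

Given $u$ and the history, the mean of each observation differs between the two experiments by at most $2\varepsilon^2$. By the chain rule, the relative entropy between the joint laws of $u$ and the history is at most $2kT\varepsilon^4/\sigma^2$. By Pinsker's inequality, their total variation distance is at most $10^{-4}$. Since $|\sum_t\gamma_t(u)|\le2T$, the true expected regret against $u$ is at least
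$$\varepsilon T\,(0.07-4\cdot10^{-4}-2\varepsilon)\ge0.04\,\varepsilon T .$$

For general $P$, use $B=1+\lfloor P/2\rfloor$ blocks of $\lfloor T/B\rfloor\ge T/(2B)$ rounds, and play the zero loss in any leftover rounds. In each block, run the construction above for that block length with an independent $u$. The comparator moves by at most $2(B-1)\le P$. The expected regret is at least $c\,\sigma^{1/2}k^{-1/4}T^{3/4}B^{1/4}$, and $B\ge(1+P)/3$. □

For completeness we record the elementary case $k\le d$.

**Proposition 1.** If $k\le d$, then for every player some completely adaptive adversary satisfying Assumption 3 forces $\mathbb E\,\mathrm{Reg}_T(0)\ge T/d$. This holds under Assumption 4 and also without noise.

*Proof.* Draw a uniform unit vector $u$. In round $t$, choose a unit normal $w_t$ to a hyperplane through all the queries. Play $\ell_t(x)=\pm\langle w_t,x-y_{t,1}\rangle$, with the sign that makes $\ell_t(u)\le0$. All queried values are zero, so the queries are independent of $u$. By the symmetry of $u$, the expected regret in round $t$ is
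$$\mathbb E|\langle w_t,u-y_{t,1}\rangle|\ge\mathbb E|\langle w_t,u\rangle|\ge\mathbb E\langle w_t,u\rangle^2=1/d.$$
□

## 5 One point feedback

The results above also say how much randomness the ordinary bandit problem needs. There the player queries one point, and the loss is chosen before that point is drawn.

**Corollary 2.** Consider one-point feedback with convex losses in $[0,1]$ and noise as in Assumption 4. Suppose the player is deterministic except for $b$ fresh fair bits per round, and the adversary knows all earlier bits and observations.

1. On every convex body, some player with $b\le Cd$ has expected static regret at most $C^d\sqrt T\log^{5/2}T$.
2. If $d\ge2$ and $b\le(d-1)/3$, then every player has expected static regret at least $c\,\sigma^{1/2}2^{-b/4}T^{3/4}$ against some adversary satisfying Assumption 3.

*Proof.* For the first part, choose $k=2^b\in[k_0,2k_0]$ and simulate Algorithm 1. Draw a uniform index $I$ and observe the noisy value $o$ at $y_{t,I}$. Report $k\,o\,\mathbf 1\{i=I\}$ for query $i$. These reports are unbiased. After dividing the reports and losses by $Ck$, Assumptions 1 and 2 hold. The expected loss of the point played is the average over the $k$ points, so Theorem 1 applies with an extra factor $Ck$.

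For the second part, the past determines a list of $k=2^b$ equally likely queries. A $k$-point player can query the whole list and pass one random value to the bandit player, with the same expected loss. The adversary of Theorem 3 uses only $u$ and the list, so it does not need the fresh bits. Adding a constant that does not depend on $u$ places each of its losses in $[0,1]$. □

Several questions remain open. We have not determined the regret for $e^{(d-1)/4}<k<C^d$, nor whether the dependence on $P$ in Corollary 1 is optimal. Algorithm 1 works with more than $T^d$ comparators, and its regret bound is exponential in $d$. Finally, Theorem 3 concerns comparator paths as in Definition 1. It makes no claim about losses with a fixed modulus of strong convexity, or about bounds in terms of the path length of the per-round minimizers.

## References

J. Abernethy, P. Bartlett, A. Rakhlin, and A. Tewari. Optimal strategies and minimax lower bounds for online convex games. In *COLT*, 2008.

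A. Agarwal, O. Dekel, and L. Xiao. Optimal algorithms for online convex optimization with multi-point bandit feedback. In *COLT*, 2010.

A. Agarwal, D. Foster, D. Hsu, S. Kakade, and A. Rakhlin. Stochastic convex optimization with bandit feedback. *arXiv:1107.1744*, 2011.

F. Aurenhammer, F. Hoffmann, and B. Aronov. Minkowski-type theorems and least-squares clustering. *Algorithmica*, 1998.

A. Bakhtiari, K. Jamieson, T. Lattimore, and L. Ratliff. Adversarial bandit convex optimization with $d^{3/2}\sqrt n$ regret. *arXiv:2611.33531*, 2026.

J. Batson, D. Spielman, and N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM Journal on Computing*, 2012.

A. Blumer, A. Ehrenfeucht, D. Haussler, and M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *Journal of the ACM*, 1989.

S. Bubeck and R. Eldan. Multi-scale exploration of convex functions and bandit convex optimization. In *COLT*, 2016.

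S. Bubeck, Y. T. Lee, and R. Eldan. Kernel-based methods for bandit convex optimization. In *STOC*, 2017.

L. Dümbgen, R. Samworth, and D. Schuhmacher. Approximation by log-concave distributions, with applications to regression. *Annals of Statistics*, 2011.

A. Flaxman, A. Kalai, and H. B. McMahan. Online convex optimization in the bandit setting: gradient descent without a gradient. In *SODA*, 2005.

B. Grünbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific Journal of Mathematics*, 1960.

E. Hazan and Y. Li. An optimal algorithm for bandit convex optimization. *arXiv:1603.04350*, 2016.

X. Hu, Prashanth L. A., A. György, and C. Szepesvári. (Bandit) convex optimization with biased noisy gradient oracles. In *AISTATS*, 2016.

D. Kimpara. Between bandit and full-information: regret bounds for online gradient descent. Manuscript, 2020.

A. Kupavskii. The VC-dimension of $k$-vertex $d$-polytopes. *Combinatorica*, 2020.

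M. Ledoux. *The Concentration of Measure Phenomenon*. American Mathematical Society, 2001.

D. R. Lewis. Finite dimensional subspaces of $L_p$. *Studia Mathematica*, 1978.

A. Nemirovski, A. Juditsky, G. Lan, and A. Shapiro. Robust stochastic approximation approach to stochastic programming. *SIAM Journal on Optimization*, 2009.

A. Saha and A. Tewari. Improved regret guarantees for online smooth convex optimization with bandit feedback. In *AISTATS*, 2011.

R. Schneider. *Convex Bodies: The Brunn–Minkowski Theory*. Second edition, Cambridge University Press, 2014.

Y. Solomon and B. Weiss. Dense forests and Danzer sets. *Annales Scientifiques de l'École Normale Supérieure*, 2016.

M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In *ICML*, 2003.
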